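\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ht}{\mathbf{H}^t}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Zn}{\mathcal{Z}_n}
\newcommand{\LP}{L^2(\mathbb{P})}
\newcommand{\Leb}{\operatorname{Leb}}

\title{A Sharp Worst-Case Consistency Threshold for Rescaled Gaussian Priors in Conditional Moment Restriction Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines how much a Gaussian process prior must be shrunk to guarantee quasi-Bayes consistency under a nonparametric conditional moment restriction. The prior is a Gaussian Fourier series of regularity $\alpha>d/2$ on $[0,1]^d$, divided by $\sqrt{\lambda_n}$, where $1\le\lambda_n=o(n)$. The first stage uses $K_n\to\infty$ basis functions, where $K_n\log K_n=o(n)$. We give a necessary and sufficient condition for consistency in every point identified model that meets mild regularity conditions and has a linearization remainder of order $r\in[1,2]$. For the scaling $\lambda_n=K_n\log n$ of Kankanala (2023) and a true function in the reproducing kernel Hilbert space of the prior, the condition is $\lambda_n\gtrsim n^{d/(2\alpha+2d)}$ for Lipschitz models and $\lambda_n\gtrsim n^{d/(4\alpha+3d)}$ for models with a quadratic remainder. The known sufficient condition can therefore be improved by exactly a logarithm in the first class, and by a power of $n$ in the second. Below either threshold, we construct a point identified quantile instrumental variable model in which the quasi-posterior leaves a fixed neighborhood of the true function, even if the prior is centered at that function.
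\end{abstract}

\section{Introduction}

We study the recovery of a function $h_0$ on $\X=[0,1]^d$ that is the unique solution of
\begin{equation}\label{cmr}
m(W,h):=\E[\rho(Y,h(X))\mid W]=\mathbf 0 .
\end{equation}
The residual $\rho$ is known and the law of $(Y,X,W)$ is not. The leading cases are nonparametric instrumental variable (NPIV) regression (Newey and Powell, 2003; Hall and Horowitz, 2005) and its quantile version, NPQIV (Horowitz and Lee, 2007; Chen and Pouzo, 2012).

Let $\widehat m(W,h)$ be the least squares fit of $\rho(Y,h(X))$ on $K_n$ functions of $W$, computed from a sample $\Zn$ of size $n$. A weighting matrix $\widehat\Sigma$ and a prior $\mu_n$ define the quasi-posterior
\begin{equation}\label{post}
d\mu_n(h\mid\Zn)\propto \mathcal L_n(h)\,d\mu_n(h),\qquad
\mathcal L_n(h)=\exp\Big(-\frac n2\,\E_n\big[\widehat m(W,h)'\widehat\Sigma(W)\widehat m(W,h)\big]\Big).
\end{equation}
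Such procedures originate with Chernozhukov and Hong (2003). Liao and Jiang (2011) and Kato (2013) analyzed nonparametric versions with sieve priors. Kankanala (2023) takes $\mu_n$ to be the law of $G/\sqrt{\lambda_n}$, where $G$ is a Gaussian process of regularity $\alpha$, and ties the scale to the first stage by setting $\lambda_n=K_n\log n=o(n)$. Theorem 1 of that paper gives consistency, with no restriction on ill-posedness, when
\begin{equation}\label{known}
h_0\in\HH\qquad\text{and}\qquad K_n\gtrsim n^{d/(2\alpha+2d)} .
\end{equation}
Here $\HH$ is the reproducing kernel Hilbert space (RKHS) of $G$. The successor paper, Kankanala (2025), retains the first requirement and a lower bound on the growth of $K_n$. It is not evident that a polynomial number of instruments should be needed for consistency alone. Moreover, the dimension used by Kankanala (2023) to obtain contraction rates falls below the bound in (\ref{known}) when the model is sufficiently ill-posed.

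We find exactly how far (\ref{known}) can be relaxed when $G$ is a Fourier series with $\alpha>d/2$. We allow any sequences with $K_n\to\infty$, $K_n\log K_n=o(n)$ and $1\le\lambda_n=o(n)$. For $r\in[1,2]$, let $\mathfrak M_r(h_0)$ be the class of point identified models that satisfy the regularity conditions of Section \ref{sec:assump} and whose linearization at $h_0$ has an error of order $\|h-h_0\|_2^r$. Theorem \ref{t:iff} states that the quasi-posterior is consistent in every model of this class if and only if
\begin{equation}\label{main}
h_0\in\HH\quad\text{and}\quad
\lambda_n\gtrsim n^{\theta_r}+K_n\log\Big(2+\frac{n^{\theta_1}}{K_n}\Big),
\qquad\text{where }\ \theta_r=\frac{d}{2r\alpha+(r+1)d}.
\end{equation}
If $\lambda_n=K_n\log n$, the restriction on the tuning reduces to $K_n\gtrsim n^{\theta_r}/\log n$. For $r=1$ this gains a logarithm over (\ref{known}), and no more can be gained. For $r=2$, which covers NPQIV with a bounded Lipschitz conditional density, the exponent drops to $d/(4\alpha+3d)$.

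The principal result is the construction in Theorem \ref{t:qiv}, which shows that the term $n^{\theta_r}$ is needed. It is an NPQIV model with a bounded positive density, identified among all measurable functions. The true function may be zero, and for $r=2$ the density may be infinitely differentiable. One consequence concerns the rate-based choice of $K_n$ in Kankanala (2023). For $h_0\in\HH$ and degree of ill-posedness $\zeta$, that choice guarantees consistency under a quadratic remainder if and only if $\zeta\le\alpha+d$.

The construction compares the prior mass of two regions in which the moments nearly vanish. Close to $h_0$, one valid moment behaves like $\int|h-h_0|^r$. Fitting this single moment confines $h$ in many directions at once, at a cost of order
\begin{equation}\label{Nn}
N_n=(n/\lambda_n^r)^{d/(2r\alpha+d)}
\end{equation}
on the logarithmic scale. Far from $h_0$ there is a sequence of oscillating approximate solutions around which the same moment is identically zero. Reaching them costs little more than $\lambda_n$. The two costs are equal at $\lambda_n=n^{\theta_r}$. For the matching positive result, we treat the linear part of $m$ and its remainder separately. Only $O(K_n)$ coordinates of the linear part enter the first stage, and the remainder is already small on a comparatively large ball.

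Shrinking a Gaussian prior to control a nonlinear inverse problem is a device of Monard, Nickl and Paternain (2021) and Giordano and Nickl (2020). Abraham and Deo (2023) give lower bounds on the contraction rates of such priors. Giordano and Szab\'o (2026) replace shrinkage by truncation, under stability estimates with polynomially growing constants; no such estimate is assumed here. When a two-sided link condition holds, a true function outside $\HH$ can be recovered (Natterer, 1984; Knapik, van der Vaart and van Zanten, 2011; Hofmann and Math\'e, 2018). Examples of Bayesian inconsistency include those of Diaconis and Freedman (1986) and, for inverse problems, Vollmer (2013). Our proofs borrow three familiar ideas: separate bounds on the numerator and denominator of the posterior (Schwartz, 1965), the use of small Gaussian prior mass to exclude a neighborhood of the truth (Castillo, 2008), and oscillating minimizing sequences with no minimizer, as in Young (1969). We are not aware of an earlier converse to (\ref{known}), or of an earlier consistency result at the exponents $\theta_r$ with $r>1$.

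Section \ref{sec:review} collects facts about the prior. Section \ref{sec:frame} defines the classes of models, Section \ref{sec:main} states the results, and Section \ref{sec:proofs} proves them.

\subsection{Notation}

For positive sequences, $x_n\lesssim y_n$ means that $x_n/y_n$ is bounded, and $x_n\asymp y_n$ means that both ratios are bounded. Constants $c,C>0$ do not depend on $n$ and may differ between occurrences. Sample averages are written $\E_n$, the Euclidean norm $|\cdot|$, and Lebesgue measure $\Leb$. The norm and inner product of $L^2(\X)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, and unmarked integrals are over $\X$. The Sobolev space of order $t$ on $\X$ is $\Ht$, and $\Ht(M)$ is its closed ball of radius $M$. We abbreviate $\rho_h=\rho(Y,h(X))$, $m(h)=m(\cdot,h)$ and $K=K_n$.

\section{Review}\label{sec:review}

Fix $\alpha>t>d/2$. Then $\Ht$ embeds into a H\"older space $C^\beta(\X)$ for some $\beta\in(0,1)$, and each ball $\Ht(M)$ is compact in the supremum norm.

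Let $(e_i)_{i\ge1}$ be the real Fourier basis of $L^2(\X)$. It consists of $e_1=1$ and the functions $\sqrt2\cos(2\pi k'x)$ and $\sqrt2\sin(2\pi k'x)$, with one $k$ from each pair $\pm k\in\mathbb Z^d\setminus\{0\}$, listed by increasing $|k|$. The space $\mathcal H^p$ is defined by the norm $\|h\|_{\mathcal H^p}^2=\sum_i i^{2p/d}\langle h,e_i\rangle^2$. The base process is
\[
G=\sum_{i\ge1}\sqrt{\tau_i}\,Z_ie_i,\qquad \tau_i\asymp i^{-1-2\alpha/d},\qquad Z_i\ \text{independent }N(0,1).
\]
This includes the periodic Mat\'ern process. It is a Gaussian random element of $\Ht$. Its RKHS is $\HH=\mathcal H^{\alpha+d/2}$, with norm $\|h\|_\HH^2=\sum_i\langle h,e_i\rangle^2/\tau_i$. We use the following known facts.

\begin{lemma}\label{l:gauss}
Let $\mu$ be the law of $G/\sqrt\lambda$ on $\Ht$, where $\lambda\ge1$. The constants below do not depend on $\lambda$.
\begin{enumerate}
\item[(i)] $\mu(g+\mathcal S)\ge e^{-\lambda\|g\|_\HH^2/2}\mu(\mathcal S)$ for every $g\in\HH$ and every Borel set $\mathcal S=-\mathcal S$.
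\item[(ii)] $\mu(\mathcal S\cap\mathcal S')\ge\mu(\mathcal S)\mu(\mathcal S')$ for closed, convex, symmetric sets $\mathcal S,\mathcal S'$.
\item[(iii)] $\mu(\|h\|_{\Ht}>M)\le Ce^{-c\lambda M^2}$ for all $M>0$, and $\mu(\|h\|_{\Ht}\le\delta)\ge c_\delta>0$ for all $\delta>0$. The same is true of $\|h\|_\infty$.
\item[(iv)] $-\log\PP(\|G\|_2\le\epsilon)\le C(1+\epsilon^{-d/\alpha})$ for all $\epsilon>0$.
\end{enumerate}
\end{lemma}

Part (i) is a consequence of the Cameron--Martin theorem (Gin\'e and Nickl, 2021, Corollary 2.6.18) and does not require convexity. Part (ii) is the Gaussian correlation inequality (Royen, 2014; Lata\l a and Matlak, 2017). It passes from finite dimensions to $\Ht$ because each of the sets is a countable intersection of symmetric slabs. Part (iii) combines Fernique's theorem with the fact that centered balls have positive mass. For (iv), see Ghosal and van der Vaart (2017, Lemma 11.47).

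\section{Framework and Assumptions}\label{sec:frame}

\subsection{Model}

The sample $\Zn$ consists of $n$ independent copies of $(Y,X,W)$, with $X\in\X$. The residual $\rho$ is measurable and takes values in $\R^{d_\rho}$.

\begin{example}[NPIV]
Here $\rho(y,s)=y-s$, and $m(h)$ is affine in $h$.
\end{example}

\begin{example}[NPQIV]
Here $\rho(y,s)=\mathbf 1\{y\le s\}-\gamma$ for a quantile level $\gamma\in(0,1)$.
\end{example}

The first stage uses a vector $b^K(W)$ of $K$ linearly independent functions. Only their span matters, so we normalize $\E[b^Kb^{K\prime}]=I_K$. Let $\Pi_K$ be the $\LP$ projection onto the span, applied to each coordinate, and set
\[
\widehat Q=\E_n[b^K(W)b^K(W)'],\qquad \widehat m(w,h)=\E_n[\rho_h\,b^K(W)']\,\widehat Q^{-}\,b^K(w),
\]
where $\widehat Q^-$ is the Moore--Penrose inverse. The weighting matrix $\widehat\Sigma(w)$ is positive semidefinite and may depend on the data. By a \emph{model} we mean a law for $(Y,X,W)$ together with $\rho$, $(b^K)_{K\ge1}$ and $\widehat\Sigma$.

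\subsection{Assumptions}\label{sec:assump}

\begin{assumption}\label{a:res}
For every $M<\infty$, (i) $\sup_{h\in\Ht(M)}\sup_w\E[|\rho_h|^2\mid W=w]<\infty$, and (ii) for every $h'\in\Ht(M)$,
\[
\E\Big[\sup_{h\in\Ht(M):\,\|h-h'\|_\infty\le\xi}|\rho_h-\rho_{h'}|^2\Big]\to0\qquad\text{as }\xi\downarrow0 .
\]
The supremum is replaced by its measurable envelope if necessary.
\end{assumption}

\begin{assumption}\label{a:id}
The function $h_0\in\Ht$ is the only solution of (\ref{cmr}) in $\Ht$.
\end{assumption}

\begin{assumption}\label{a:fs}
(i) $\sup_w|b^K(w)|^2\lesssim K$. (ii) $\|(I-\Pi_K)m(h)\|_{\LP}\to0$ as $K\to\infty$, for each $h\in\Ht$. (iii) With probability tending to one, all eigenvalues of $\widehat\Sigma(W_1),\dots,\widehat\Sigma(W_n)$ lie in a fixed compact subset of $(0,\infty)$.
\end{assumption}

\begin{assumption}[Remainder of order $r$]\label{a:rem}
There are a bounded linear map $D:L^2(\X)\to L^2(W,\R^{d_\rho})$ and constants $C_0\ge0$, $\delta_0>0$ such that
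\[
\|m(h_0+v)-Dv\|_{\LP}\le C_0\|v\|_2^r\qquad\text{whenever }\|v\|_{\Ht}\le\delta_0 .
\]
\end{assumption}

\begin{definition}
For $r\in[1,2]$, $\mathfrak M_r(h_0)$ is the class of models that satisfy Assumptions \ref{a:res}--\ref{a:rem}. Such a model is \emph{locally linear} if one can take $C_0=0$. A locally linear model belongs to $\mathfrak M_r(h_0)$ for every $r$.
\end{definition}

For $r=1$, Assumption \ref{a:rem} is a Lipschitz condition at $h_0$, since $D=0$ is allowed. Hence $\mathfrak M_1(h_0)$ contains the models that satisfy Assumptions 1--4 and Condition 4.2 of Kankanala (2023). In NPQIV, Assumption \ref{a:rem} holds if the conditional density of $(Y,X)$ given $W$ is bounded and uniformly $(r-1)$-H\"older in $y$. Indeed, a Taylor expansion bounds the remainder pointwise by $C\int|v|^r\le C\|v\|_2^r$.

\section{Main Results}\label{sec:main}

\subsection{Setup}

The prior $\mu_n$ is the law of $G/\sqrt{\lambda_n}$, and the quasi-posterior is (\ref{post}). Throughout, the tuning sequences are deterministic and satisfy
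\begin{equation}\label{tuning}
K_n\to\infty,\qquad K_n\log K_n=o(n),\qquad 1\le\lambda_n=o(n).
\end{equation}
With $\theta_r$ as in (\ref{main}), write
\[
\Gamma_n=K_n\log\big(2+n^{\theta_1}/K_n\big),\qquad\text{so that}\qquad K_n\lesssim\Gamma_n\lesssim K_n\log n .
\]
The quasi-posterior is \emph{consistent} in a norm $\|\cdot\|$ if $\mu_n(\|h-h_0\|>\epsilon\mid\Zn)=o_\PP(1)$ for every $\epsilon>0$.

\subsection{Consistency}

\begin{theorem}[Consistency]\label{t:suff}
Let $r\in[1,2]$, $h_0\in\HH$ and $\lambda_n\gtrsim n^{\theta_r}+\Gamma_n$. Then the quasi-posterior is consistent in $\|\cdot\|_\infty$ in every model of $\mathfrak M_r(h_0)$. In a locally linear model, the term $n^{\theta_r}$ can be omitted.
\end{theorem}

In particular, when $\lambda_n=K_n\log n$ and $h_0\in\HH$, a locally linear model allows $K_n$ to diverge arbitrarily slowly. Any lower bound on its growth must come from nonlinearity at $h_0$.

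\subsection{Inconsistency}

In the three constructions below, $X$ and $W$ are each uniform on $[0,1]^d$ and $b^K=(e_1,\dots,e_K)'$. The weighting may be any that satisfies Assumption \ref{a:fs}(iii). In NPQIV this includes the optimal weight $1/\{\gamma(1-\gamma)\}$.

\begin{theorem}[Quantile IV]\label{t:qiv}
Fix $r\in[1,2]$, $\gamma\in(0,1)$, a positive, nonincreasing, summable sequence $(\sigma_i)$, and a sequence $\ell_n\to\infty$. There is a bounded positive density $f$ for $(U,X,W)$, depending only on these choices and on $d$, with the following properties. For every $h_0\in\HH$, the NPQIV model with $Y=h_0(X)+U$ belongs to $\mathfrak M_r(h_0)$, and:
\begin{enumerate}
\item[(i)] Every measurable solution of (\ref{cmr}) equals $h_0$ almost everywhere.
\item[(ii)] Assumption \ref{a:rem} holds with an operator satisfying $\|Dv\|_{\LP}^2\asymp\sum_i\sigma_i^2\langle v,e_i\rangle^2$ on $L^2(\X)$. Moreover, $\|m(h_0+v)\|_{\LP}\ge\|Dv\|_{\LP}$ when $\|v\|_\infty\le1$.
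\item[(iii)] If $r=2$ and $\sigma_i$ decays faster than every power of $i$, then $f$ is infinitely differentiable.
\item[(iv)] Let $J_n=\#\{i:\sigma_i>n^{-1/2}\}$ and let $N_n$ be as in (\ref{Nn}). Along any subsequence on which
\begin{equation}\label{below}
\ell_n\lambda_n+K_n+\min(K_n,J_n)\log n=o(N_n),
\end{equation}
we have $\mu_n(\|h-h_0\|_2\le1/2\mid\Zn)=o_\PP(1)$.
\end{enumerate}
\end{theorem}

Note that $N_n\ge n^{\theta_r}$ whenever $\lambda_n\le n^{\theta_r}$. For $\lambda_n=K_n\log n$, condition (\ref{below}) therefore holds as soon as $\ell_n\lambda_n=o(n^{\theta_r})$. With $\ell_n=\log n$, a single density $f$ produces inconsistency along the whole sequence for every $\alpha>d/2$, every $h_0\in\HH$ and every $K_n\lesssim n^\theta$ with $\theta<\theta_r$. The theorem also applies to the unscaled prior $\lambda_n=1$, provided that $K_n\log n=o(n^{d/(2r\alpha+d)})$.

\begin{remark}[Link and curvature conditions]\label{r:curv}
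Take $r=2$ and $\sigma_i=i^{-\zeta/d}$ with $d<\zeta<\alpha$. Part (ii) gives the link condition of Kankanala (2023, Condition 4.3). The local curvature condition there (Condition 4.4) also holds: $\|m(h_0+v)\|_{\LP}\asymp\|Dv\|_{\LP}$ on bounded subsets of $\Ht\cap\mathcal H^\zeta$. For $\|v\|_\infty\le1$, this follows from (\ref{local}) below and the bound $\|v\|_2^2\le C\|Dv\|_{\LP}\|v\|_{\mathcal H^\zeta}$. On the compact set $\{v\in\Ht(M):\|v\|_\infty\ge1\}$, both sides are continuous and positive. For these $\zeta$, the two local conditions thus leave the threshold $n^{d/(4\alpha+3d)}$ unchanged.
\end{remark}

The next two results account for the remaining parts of (\ref{main}). Their models depend on the tuning sequences. The first is elementary and uses a residual that decays at infinity.

\begin{theorem}[First stage term]\label{t:fs}
Let $h_0\in\Ht$ and suppose that $\lambda_n=o(\Gamma_n)$ along a subsequence. There is a locally linear model with $d_\rho=3$ in which $\mu_n(\|h-h_0\|_2\le1/2\mid\Zn)=o_\PP(1)$ along that subsequence.
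\end{theorem}

\begin{theorem}[Regularity]\label{t:reg}
Let $h_0\in\Ht\setminus\HH$ and $\lambda_n\gtrsim\Gamma_n$. Let $\Phi\ne0$ be a smooth function on $\X$ with $\int\Phi=0$. There is an NPIV model satisfying Assumptions \ref{a:res}--\ref{a:rem}, in which $(X,W)$ has a smooth density with values in $[1/2,3/2]$, such that
\[
\mu_n\big(|\langle\Phi,h-h_0\rangle-1|>\epsilon\mid\Zn\big)=o_\PP(1)\qquad\text{for every }\epsilon>0 .
\]
\end{theorem}

\begin{remark}\label{r:source}
If $t\ge2d$, all three constructions also satisfy Assumptions 1--4 and Condition 4.2 of Kankanala (2023), with continuity exponent $\kappa=1/2$. In each of them the residuals are uniformly bounded over $\Ht(M)$, and $m$ is Lipschitz on that compact set. In Theorem \ref{t:qiv}, the required continuity of the residual follows from the boundedness of $f$. In Theorems \ref{t:fs} and \ref{t:reg}, it follows because $\rho(y,s)$ is locally Lipschitz in $s$ and $\|v\|_\infty\le C_M\|v\|_2^{1/2}$ on $\Ht(M)$. The negative results therefore do not rely on our weaker assumptions.
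\end{remark}

\subsection{The Threshold}

\begin{theorem}[Characterization]\label{t:iff}
Let $r\in[1,2]$ and $h_0\in\Ht$, and assume (\ref{tuning}). The following are equivalent.
\begin{enumerate}
\item[(a)] The quasi-posterior is consistent in $\|\cdot\|_\infty$ in every model of $\mathfrak M_r(h_0)$.
\item[(b)] The quasi-posterior is consistent in $\|\cdot\|_2$ in every model of $\mathfrak M_r(h_0)$.
\item[(c)] $h_0\in\HH$ and $\lambda_n\gtrsim n^{\theta_r}+\Gamma_n$.
\end{enumerate}
\end{theorem}

The equivalence concerns the whole class. A particular model may be consistent when (c) fails.

\begin{corollary}\label{c:tied}
Let $h_0\in\HH$ and $r\in[1,2]$, and assume (\ref{tuning}).
\begin{enumerate}
\item[(i)] If $\lambda_n=K_n\log n$, consistency holds throughout $\mathfrak M_r(h_0)$ if and only if $K_n\gtrsim n^{\theta_r}/\log n$. The same equivalence holds for the NPQIV models in this class.
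\item[(ii)] If $\lambda_n=K_n$, consistency holds throughout $\mathfrak M_r(h_0)$ if and only if $K_n\gtrsim n^{d/(2\alpha+2d)}$.
\end{enumerate}
\end{corollary}

For $r>1$, the logarithm in the scale thus changes the required number of instruments by a power of $n$.

Finally, consider the first stage dimensions used for contraction rates in Kankanala (2023). They are $K_n\asymp n^{d/(2\alpha+2\zeta+d)}$ in the mildly ill-posed case $\sigma_i=i^{-\zeta/d}$, and $K_n\asymp(\log n)^{d/\zeta}$ in the severely ill-posed case $\sigma_i=\exp(-c_0i^{\zeta/d})$. Here $\zeta,c_0>0$.

\begin{corollary}\label{c:rate}
Let $h_0\in\HH$, let $K_n$ be one of these choices, and let $\lambda_n=K_n\log n$.
\begin{enumerate}
\item[(i)] In the mild case with $\zeta\le\alpha+d$, the quasi-posterior is consistent throughout $\mathfrak M_2(h_0)$.
\item[(ii)] In the mild case with $\zeta>\alpha+d$, and in every severe case, there is an NPQIV model in $\mathfrak M_2(h_0)$ with $\|Dv\|_{\LP}^2\asymp\sum_i\sigma_i^2\langle v,e_i\rangle^2$ for which $\mu_n(\|h-h_0\|_2\le1/2\mid\Zn)=o_\PP(1)$.
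\end{enumerate}
\end{corollary}

Part (ii) does not conflict with the contraction rates in Theorem 3 of Kankanala (2023). That theorem also assumes the upper bound $\|m(h_0+v)\|_{\LP}\lesssim\|Dv\|_{\LP}$, which fails in these models along $v=i^{-\alpha/d}e_i$.

\section{Proofs}\label{sec:proofs}

For a Borel set $B\subseteq\Ht$, let $\Lambda_n(B)=\int_B\mathcal L_n\,d\mu_n$, and put $\Lambda_n=\Lambda_n(\Ht)$. Then $\mu_n(B\mid\Zn)=\Lambda_n(B)/\Lambda_n$ and $\Lambda_n(B)\le\mu_n(B)$. With $\rho_{h,l}$ the $l$th coordinate of $\rho_h$, define
\[
S_n(h)=n\sum_{l=1}^{d_\rho}\big|\E_n[b^K(W)\rho_{h,l}]\big|^2 .
\]

\begin{lemma}\label{l:ql}
Suppose Assumption \ref{a:fs} and (\ref{tuning}) hold.
\begin{enumerate}
\item[(i)] There are constants $c_1,c_2>0$ and events $\mathcal E_n$ with $\PP(\mathcal E_n)\to1$ on which the eigenvalues of $\widehat Q$ lie in $[1/2,2]$ and $e^{-c_2S_n(h)}\le\mathcal L_n(h)\le e^{-c_1S_n(h)}$ for all $h$.
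\item[(ii)] If nonrandom Borel sets $B_n$ and numbers $s_n\ge1$ satisfy
\[
-\log\mu_n(B_n)+\sup_{h\in B_n}\Big\{n\|\Pi_Km(h)\|_{\LP}^2+K\sup_w\E[|\rho_h|^2\mid W=w]\Big\}\lesssim s_n,
\]
then $-\log\Lambda_n=O_\PP(s_n)$.
\item[(iii)] Let $W$ be uniform on $\X$ and $b^K=(e_1,\dots,e_K)'$. Let $F_n$ be nonrandom Borel sets and $M_n\ge1$. Suppose that, for some $l$ and some $j\le K$ (which may depend on $n$), every $h\in F_n$ satisfies $|\rho_{h,l}|\le M_n$ and $|\E[\rho_{h,l}e_j(W)]|\ge\delta_n$. Then $\Lambda_n(F_n)=O_\PP(e^{-cn\delta_n^2/M_n^2})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:ql}]
(i) The matrix $\widehat Q$ has mean $I_K$ and is a sum of independent positive semidefinite matrices of norm at most $CK/n$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), it has an eigenvalue outside $[1/2,2]$ with probability at most $2Ke^{-cn/K}\to0$. Otherwise
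\[
n\E_n|\widehat m(W,h)|^2=n\sum_l\E_n[b^K\rho_{h,l}]'\,\widehat Q^{-1}\,\E_n[b^K\rho_{h,l}]
\]
lies between $S_n(h)/2$ and $2S_n(h)$. Now use Assumption \ref{a:fs}(iii).

(ii) Splitting $\E S_n(h)$ into squared mean and variance, and using $\E|b^K|^2=K$, shows that it is at most the expression in braces. Let $\bar S_n$ be the average of $S_n$ under $\mu_n(\cdot\mid B_n)$. Then $\E\bar S_n\lesssim s_n$, so $\bar S_n=O_\PP(s_n)$. On $\mathcal E_n$, Jensen's inequality gives $\Lambda_n\ge\mu_n(B_n)e^{-c_2\bar S_n}$.

(iii) For $h\in F_n$, we have $S_n(h)\ge n\delta_n^2/4$ unless $\E_n[\rho_{h,l}e_j]$ differs from its mean by more than $\delta_n/2$. Hoeffding's inequality therefore gives
\[
\E e^{-c_1S_n(h)}\le e^{-c_1n\delta_n^2/4}+2e^{-n\delta_n^2/(16M_n^2)} .
\]
Integrate over $F_n$, and apply Markov's inequality and part (i).
\end{proof}

\begin{lemma}\label{l:lin}
If $D:L^2(\X)\to L^2(W,\R^{d_\rho})$ is bounded and linear and $\lambda_n\gtrsim\Gamma_n$, then
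\[
-\log\mu_n\big(z:\ n\|\Pi_KDz\|_{\LP}^2\le d_\rho K\big)\lesssim\lambda_n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:lin}]
Under $\mu_n$, the vector $\sqrt n\,\Pi_KDz$ is centered Gaussian in a space of dimension $q=d_\rho K$. Let $s_1\ge\dots\ge s_q$ be the eigenvalues of its covariance. Composition with $\Pi_KD$ increases singular values by at most the factor $\|D\|$. Since $\lambda_n\gtrsim K$ and $1/\theta_1=2+2\alpha/d$,
\[
s_i\le C\frac n{\lambda_n}\,i^{-1-2\alpha/d}\le C\Big(\frac{n^{\theta_1}}K\Big)^{1/\theta_1}\Big(\frac qi\Big)^{1+2\alpha/d}.
\]
The event in the lemma occurs if all $q$ principal components lie in $[-1,1]$. This has probability at least $\prod_{i\le q}c(1+s_i)^{-1/2}$. As $\sum_{i\le q}\log(q/i)\le q$, the negative logarithm of the product is at most $C\Gamma_n$.
\end{proof}

The next lemma bounds the probability that $G$ is close to a given function on a substantial part of the cube. The part may depend on the sample path.

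\begin{lemma}\label{l:anti}
There are $c,\epsilon_0>0$ such that, for every measurable $y:\X\to\R$ and every $0<\epsilon\le\epsilon_0$,
\[
\PP\big(\Leb\{x:|G(x)-y(x)|\le\epsilon\}\ge1/8\big)\le\exp(-c\,\epsilon^{-d/\alpha}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:anti}]
Fix an integer $L\ge1$. For $x\in[0,1/L)^d$, consider the grid $x_j=x+j/L$, $j\in\{0,\dots,L-1\}^d$. The basis functions with frequency in $\pm\{0,\dots,L-1\}^d$ have $\tau_i\ge cL^{-d-2\alpha}$. For real numbers $a_j$, the discrete Parseval identity gives
\[
\operatorname{Var}\Big(\sum_ja_jG(x_j)\Big)\ge cL^{-d-2\alpha}\sum_{k\in\{0,\dots,L-1\}^d}\Big|\sum_ja_je^{2\pi\mathrm i k'x_j}\Big|^2=cL^{-2\alpha}\sum_ja_j^2 .
\]
Any $s$ of the variables $G(x_j)$ thus have a joint density bounded by $(CL^\alpha)^s$.

Let $V(x)$ be the fraction of grid points at which $|G-y|\le\epsilon$. A union bound over the subsets of size $s=\lceil L^d/16\rceil$ yields
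\[
\PP(V(x)\ge1/16)\le2^{L^d}(C_1\epsilon L^\alpha)^s
\]
for a constant $C_1$. The average of $V(x)$ over $[0,1/L)^d$ equals $\Leb\{|G-y|\le\epsilon\}$. If this average is at least $1/8$, then $V(x)\ge1/16$ for at least a fraction $1/16$ of the shifts $x$. By Markov's inequality and Fubini's theorem, the probability in the lemma is at most $16\cdot2^{L^d}(C_1\epsilon L^\alpha)^s$.

Take the largest $L$ with $C_1\epsilon L^\alpha\le e^{-80}$. For small $\epsilon$ we have $L\asymp\epsilon^{-1/\alpha}$, and the bound is at most $16\cdot2^{L^d}e^{-5L^d}\le e^{-L^d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:suff}]
There are three steps.

\emph{(i) The normalizing constant.} Let
\[
\mathcal S=\Big\{z:\ n\|\Pi_KDz\|_{\LP}^2\le d_\rho K,\quad\|z\|_2\le(\lambda_n/n)^{1/(2r)},\quad\|z\|_{\Ht}\le\delta_0\Big\}.
\]
By Lemma \ref{l:gauss}(iv), the negative logarithm of the prior probability of the second constraint is at most
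\[
C\big\{1+(n/\lambda_n^{r+1})^{d/(2r\alpha)}\big\}\lesssim\lambda_n .
\]
The last inequality uses $n\lesssim\lambda_n^{r+1+2r\alpha/d}$, which is the condition $\lambda_n\gtrsim n^{\theta_r}$. Lemma \ref{l:lin} and Lemma \ref{l:gauss}(i)--(iii) now give $-\log\mu_n(h_0+\mathcal S)\lesssim\lambda_n$.

For $h\in h_0+\mathcal S$, Assumption \ref{a:rem} gives $n\|\Pi_Km(h)\|_{\LP}^2\le2d_\rho K+2C_0^2\lambda_n$. By Assumption \ref{a:res}(i) and Lemma \ref{l:ql}(ii),
\begin{equation}\label{den1}
-\log\Lambda_n=O_\PP(\lambda_n).
\end{equation}
If $C_0=0$, we omit the second constraint from $\mathcal S$, and (\ref{den1}) needs only $\lambda_n\gtrsim\Gamma_n$.

\emph{(ii) Separation on Sobolev balls.} Fix $M,\epsilon>0$, and let $\mathcal C=\{h\in\Ht(M):\|h-h_0\|_\infty\ge\epsilon\}$. Take $h'\in\mathcal C$ and put $\delta=\|m(h')\|_{\LP}>0$. The vector with blocks $\E_n[b^K\rho_{h',l}]$ has total variance $O(K/n)$, and the norm of its mean is $\|\Pi_Km(h')\|_{\LP}\to\delta$. Hence $\{S_n(h')/n\}^{1/2}\to\delta$ in probability.

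Let $\Delta^2$ be the supremum in Assumption \ref{a:res}(ii), with $\xi$ so small that $\E\Delta^2\le\delta^2/32$. On $\mathcal E_n$, the Cauchy--Schwarz inequality gives
\[
\big|\{S_n(h)/n\}^{1/2}-\{S_n(h')/n\}^{1/2}\big|\le(2\E_n\Delta^2)^{1/2}
\]
for all $h\in\Ht(M)$ with $\|h-h'\|_\infty\le\xi$. By the law of large numbers, $S_n(h)\ge n\delta^2/4$ on this whole neighborhood with probability tending to one. Finitely many such neighborhoods cover the compact set $\mathcal C$. Thus $\Lambda_n(\mathcal C)\le e^{-c_{M,\epsilon}n}$ with probability tending to one, for some $c_{M,\epsilon}>0$.

\emph{(iii) Conclusion.} Given $\eta>0$, use (\ref{den1}) to choose $L$ with $\PP(\Lambda_n\ge e^{-L\lambda_n})\ge1-\eta$ for all large $n$. By step (ii) and Lemma \ref{l:gauss}(iii), with probability at least $1-\eta-o(1)$,
\[
\mu_n(\|h-h_0\|_\infty\ge\epsilon\mid\Zn)\le e^{L\lambda_n}\big(Ce^{-c\lambda_nM^2}+e^{-c_{M,\epsilon}n}\big).
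\]
Choose $M$ with $cM^2>L$. The right side tends to zero because $\lambda_n\to\infty$ and $\lambda_n=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:qiv}]
Steps (i)--(iii) construct the model and verify its properties. Steps (iv) and (v) bound the quasi-posterior.

\emph{(i) Auxiliary functions.} Let $A$ be a closed cube of volume $1/2$ inside $(0,1)^d$. Choose $a,g\in C_c^\infty((0,1)^d)$ with
\[
0\le a\le1,\qquad a=1\text{ on }A,\qquad g=3\text{ on }\operatorname{supp}a,\qquad\int g=0 .
\]
Put $\bar a=\int a$ and $R=\|g\|_\infty+1$. Let $F_0$ be a distribution function with $F_0(0)=\gamma$ whose density $f_0$ is smooth, bounded, positive on $\R$ and constant on $[-R,R]$. We use the following functions on $\R$.
\begin{itemize}
\item $\psi=(F_0-\gamma)/f_0(0)$. It is bounded and strictly increasing, and $\psi(u)=u$ on $[-R,R]$.
\item $\omega\in C_c^\infty((1,5))$ with $\omega=1$ on $[2,4]$, and $\chi(u)=(u-3)\omega(u)$.
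\item $p(u)=|u|^rp_0(u)$, where $p_0\in C_c^\infty((-2,2))$ is nonnegative and equals one on $[-1,1]$.
\end{itemize}

Fix a nonzero smooth $\phi$ supported in the interior of $A$ with $\|\phi\|_\infty\le1/4$, and set $\nu=\|\phi\|_2^2/2\le1/64$. We claim that for each $k\ge1$ there is a smooth $u_k$, supported in $A$, such that
\begin{equation}\label{uk}
\|u_k\|_\infty\le1/2,\qquad\|u_k\|_2^2=\nu,\qquad\langle u_k,e_i\rangle=0\quad(i\le k).
\end{equation}
The functions $e_1,\dots,e_k$ are analytic, hence linearly independent on $A$. So there are smooth $\phi_1,\dots,\phi_k$ supported in $A$ with $\langle\phi_i,e_j\rangle=\mathbf 1\{i=j\}$ for $i,j\le k$. Let $y_L(x)=\phi(x)\cos(2\pi Lx_1)$. By the Riemann--Lebesgue lemma, $\langle y_L,e_i\rangle\to0$ and $\|y_L\|_2^2\to\nu$ as $L\to\infty$. For large $L$, a multiple of $y_L-\sum_{i\le k}\langle y_L,e_i\rangle\phi_i$ satisfies (\ref{uk}).

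Finally, choose integers $n_1<n_2<\cdots$ with
\begin{equation}\label{nk}
n_k\ge4^k,\qquad\ell_n\ge\|u_k\|_{\mathcal H^k}^2\quad\text{for all }n\ge n_k .
\end{equation}

\emph{(ii) The density.} Define $\Psi_j(u,x)$ for $j\ge2$ by
\begin{align*}
\Psi_2&=a(x)p(u),\\
\Psi_3&=a(x)\omega(u)\{(u-3)^2-\nu/\bar a\},\\
\Psi_{2i}&=\sigma_i\big[\{\psi(u)-a(x)\chi(u)\}e_i(x)-\langle g,e_i\rangle a(x)\omega(u)/\bar a\big]&&(i\ge2),\\
\Psi_{2i+3}&=n_i^{-1/2}a(x)\chi(u)e_i(x)&&(i\ge1).
\end{align*}
We have $\psi'=f_0/f_0(0)$, and the other functions of $u$ in this list are Lipschitz with compact support. Hence $|\partial_u\Psi_j|\le w_jf_0(u)$ for a summable sequence $(w_j)$; when $r=1$ we set $p'(0)=0$. For a sufficiently small $\eta>0$, the function
\[
f(u,x,w)=f_0(u)+\eta\sum_{j\ge2}\partial_u\Psi_j(u,x)\,e_j(w)
\]
lies between $f_0(u)/2$ and $3f_0(u)/2$. Its integral over $w$ is $f_0(u)$, so it is a density under which $X$ is uniform. Also $\int\Psi_j(\pm\infty,x)\,dx=0$ for every $j$, because $\int e_i=0$ for $i\ge2$. It follows that $W$ is uniform and that, for every measurable $v$,
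\begin{equation}\label{mom}
m(w,h_0+v)=\int\!\!\int_{-\infty}^{v(x)}f(u,x,w)\,du\,dx-\gamma
=f_0(0)\int\psi(v)+\eta\sum_{j\ge2}I_j(v)e_j(w),
\end{equation}
where $I_j(v)=\int\Psi_j(v(x),x)\,dx$. In terms of $\Omega(v)=\bar a^{-1}\int a\,\omega(v)$, these coefficients are
\begin{equation}\label{Ij}
\begin{aligned}
I_2(v)&=\int a\,p(v),&I_{2i}(v)&=\sigma_i\big\langle\psi(v)-a\chi(v)-\Omega(v)g,\,e_i\big\rangle,\\
I_3(v)&=\int(v-3)\,a\chi(v)-\nu\,\Omega(v),\qquad&I_{2i+3}(v)&=n_i^{-1/2}\langle a\chi(v),e_i\rangle .
\end{aligned}
\end{equation}
The construction involves neither $\alpha$ nor $h_0$. If $r=2$, then $p$ is smooth. If in addition $\sigma_i$ decays faster than every power, the series for $f$ can be differentiated termwise any number of times, since $n_i^{-1/2}\le2^{-i}$. This proves part (iii) of the theorem.

\emph{(iii) Identification and local behavior.} Suppose that $m(h_0+v)=0$. The equations $I_{2i+3}(v)=0$ give $a\chi(v)=0$ almost everywhere. Then $I_3(v)=0$ gives $\Omega(v)=0$. The equations $I_{2i}(v)=0$ and $\int\psi(v)=0$ now say that $\psi(v)$ is orthogonal to every $e_i$. Hence $v=0$ almost everywhere, which is part (i) of the theorem.

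If $\|v\|_\infty\le1$, then $\omega(v)=0$ and $\psi(v)=v$, and (\ref{mom}) becomes
\begin{equation}\label{local}
m(h_0+v)=Dv+\eta\Big(\int a|v|^r\Big)e_2,\qquad
Dv=f_0(0)\langle v,e_1\rangle e_1+\eta\sum_{i\ge2}\sigma_i\langle v,e_i\rangle e_{2i}.
\end{equation}
Since $\int a|v|^r\le\|v\|_2^r$ and $e_2$ is orthogonal to $Dv$, this gives Assumption \ref{a:rem} and part (ii). Assumption \ref{a:res} holds because $|\rho|\le1$ and $\PP(|Y-h'(X)|\le\xi)\le C\xi$. The Fourier basis satisfies Assumption \ref{a:fs}(i)--(ii). The model therefore belongs to $\mathfrak M_r(h_0)$.

\emph{(iv) The mass near $h_0$.} From here on, $n$ runs along a subsequence satisfying (\ref{below}). By definition, $N_n^{1+2r\alpha/d}\lambda_n^r=n$. Since $\lambda_n\le N_n$ eventually, we have $N_n\ge n^{\theta_r}$ eventually. Put $\delta_n=N_n^{-\alpha/d}\lambda_n^{-1/2}$, so that $n\delta_n^{2r}=N_n$.

Let $v=h-h_0$ satisfy $\|v\|_2\le1/2$. By Chebyshev's inequality, $\Leb\{x\in A:|v(x)|\le1\}\ge1/4$. Consequently
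\[
\Leb\{|v|\le\delta_n\}\ge1/8\qquad\text{or}\qquad I_2(v)\ge\delta_n^r/8 .
\]
The first event has prior probability at most $e^{-cN_n}$, by Lemma \ref{l:anti} with $y=\sqrt{\lambda_n}\,h_0$ and $\epsilon=N_n^{-\alpha/d}$. On the second, $\E[\rho_he_2(W)]\ge\eta\delta_n^r/8$, so Lemma \ref{l:ql}(iii) applies with $j=2$ and $M_n=1$. We obtain
\begin{equation}\label{num2}
\Lambda_n(\|h-h_0\|_2\le1/2)=O_\PP(e^{-cN_n}).
\end{equation}

\emph{(v) The mass near an approximate solution.} Define $k=k(n)$ by $n_k\le n<n_{k+1}$. Then $k\to\infty$. By (\ref{nk}), we have $k\le\log n$, and $\|u_k\|_\HH^2\le C\ell_n$ once $k\ge\alpha+d/2$.

Consider $v=g+su_k+z$ with $0\le s\le1$ and $\|z\|_\infty\le\sqrt\nu$. Then $|v|\le R$ everywhere, and $2\le v\le4$ on $\operatorname{supp}a$. Hence
\[
\psi(v)=v,\qquad a\,p(v)=0,\qquad\Omega(v)=1,\qquad a\chi(v)=su_k+az .
\]
Using (\ref{uk}), (\ref{Ij}) and $\int g=0$, we find that $\int\psi(v)=\langle z,1\rangle$ and
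\begin{equation}\label{decoy}
\begin{aligned}
I_2(v)&=0,&I_{2i}(v)&=\sigma_i\langle(1-a)z,e_i\rangle,\\
I_3(v)&=\nu(s^2-1)+2s\langle z,u_k\rangle+\int az^2,\qquad&I_{2i+3}(v)&=n_i^{-1/2}\langle su_k+az,e_i\rangle .
\end{aligned}
\end{equation}

Let $\mathcal S$ be the set of $z$ with $\|z\|_\infty\le\sqrt\nu$ and $|\langle z,\varphi\rangle|\le n^{-1/2}$ for every $\varphi$ in the list
\[
1,\qquad u_k,\qquad ae_i\ \ (i\le k),\qquad(1-a)e_i\ \ (i\le\min(K,J_n)).
\]
Each listed function has $\|\varphi\|_2\le1$, so each of these slabs has prior probability at least $cn^{-1/2}$. By Lemma \ref{l:gauss}(ii)--(iii),
\[
-\log\mu_n(\mathcal S)\lesssim\{\min(K,J_n)+\log n\}\log n .
\]

The only term in (\ref{decoy}) that is nonlinear in $z$ is $\int az^2$. We offset it by the choice of $s$, so that it need not be small. On $\mathcal S$ it takes values in $[0,\nu]$, and at most $n$ intervals of length $n^{-1/2}$ cover this range. So there is a nonrandom $y_n\in[0,\nu]$ for which
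\[
\mathcal S'=\Big\{z\in\mathcal S:\ \Big|\int az^2-y_n\Big|\le n^{-1/2}\Big\}
\]
satisfies $\mu_n(\mathcal S')\ge\mu_n(\mathcal S)/n$. Take $s=(1-y_n/\nu)^{1/2}$ and $B_n=h_0+g+su_k+\mathcal S'$. The set $\mathcal S'$ is symmetric, and $h_0+g\in\HH$. Lemma \ref{l:gauss}(i) gives
\[
-\log\mu_n(B_n)\lesssim\ell_n\lambda_n+\{\min(K,J_n)+\log n\}\log n .
\]

We check that $n\|\Pi_Km(h)\|_{\LP}^2\le C$ for $h=h_0+v\in B_n$.
\begin{itemize}
\item We have $|\int\psi(v)|\le n^{-1/2}$, $I_2(v)=0$ and $|I_3(v)|\le3n^{-1/2}$.
\item The coefficients $I_{2i}(v)$ that survive the projection have $i\le K$. The squares of those with $i\le J_n$ sum to at most $n^{-1}\sum_i\sigma_i^2$, by the definition of $\mathcal S$. The squares of the others sum to at most $n^{-1}$, by Bessel's inequality and $\sigma_i^2\le n^{-1}$.
\item The squares of the $I_{2i+3}(v)$ with $i\le k$ sum to at most $n^{-1}\sum_in_i^{-1}$, by (\ref{uk}) and the definition of $\mathcal S$. Those with $i>k$ sum to at most $n^{-1}$, by Bessel's inequality and $n_i>n$.
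\end{itemize}
Lemma \ref{l:ql}(ii), condition (\ref{below}) and the bound $N_n\ge n^{\theta_r}$ now yield
\[
-\log\Lambda_n=O_\PP\big(\ell_n\lambda_n+K+\{\min(K,J_n)+\log n\}\log n\big)=o_\PP(N_n).
\]
Dividing (\ref{num2}) by $\Lambda_n$ proves part (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fs}]
All limits are taken along the given subsequence.

\emph{(i) The model.} Put $x_n=nK^{-1-2\alpha/d}/\lambda_n$ and $\Gamma_n'=K\log(2+x_n)$. We have $(n^{\theta_1}/K)^{1/\theta_1}=x_n\lambda_n/K$ and $2+x_n\lambda_n/K\le(2+x_n)(1+\lambda_n/K)$. Hence $\Gamma_n\lesssim\Gamma_n'+\lambda_n$, and so $\lambda_n=o(\Gamma_n')$. Since also $\lambda_n=o(n)$, there are integers $k_n\to\infty$ such that $M_n=k_n^2$ eventually satisfies
\begin{equation}\label{slow}
\lambda_nM_n^2\le\min\big(\Gamma_n',\ nM_n^{-2d/\beta}\big).
\end{equation}

Let $R=\|h_0\|_\infty+1$. Choose a smooth $\varphi:\R\to(0,1]$ that equals one on $[-R-3,R+3]$ and decays so fast that, for all large $n$,
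\[
k_n\sup_{|s-k_n|\le1}\varphi(s)\le n^{-1/2}.
\]
This is possible because $k_n$ takes each value only finitely often. Choose a smooth $p:\R\to[0,1]$ that equals one for $R+1\le|s|\le R+2$ and vanishes unless $R<|s|<R+3$.

Let $W=X$ be uniform, and let $U_1,U_2$ be symmetric random signs, independent of each other and of $X$. Set $Y=(h_0(X)+U_1,\,U_2)$ and
\[
\rho(y,s)=\big((y_1-s)\varphi(s),\ y_2\varphi(s),\ p(s)\big).
\]
Then $m(h)=((h_0-h)\varphi(h),\,0,\,p(h))$. This vanishes only at $h_0$, and it equals $(h_0-h,0,0)$ when $\|h-h_0\|_\infty\le1$. Assumptions \ref{a:res}--\ref{a:rem} hold with $C_0=0$.

\emph{(ii) The normalizing constant.} On $B_n=\{h:\|h-k_n\|_\infty\le1\}$ we eventually have $|\rho_h|\le Cn^{-1/2}$. Constant functions lie in $\HH$, so Lemma \ref{l:gauss} gives $-\log\mu_n(B_n)\lesssim\lambda_nk_n^2$. By Lemma \ref{l:ql}(ii), $-\log\Lambda_n=o_\PP(\lambda_nM_n^2)$.

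\emph{(iii) The mass near $h_0$.} We cover $\{\|h-h_0\|_2\le1/2\}$ by three sets and show that each has $\Lambda_n$-mass $O_\PP(e^{-c\lambda_nM_n^2})$. Together with step (ii), this proves the theorem. The first set is $\{\|h\|_{\Ht}>M_n\}$, to which Lemma \ref{l:gauss}(iii) applies.

The second set is $\{\|h\|_\infty\le R+3\}$. On it,
\[
S_n(h)\ge|\xi(h)|^2+n|\E_n[b^KU_2]|^2,\qquad\xi(h)=\sqrt n\,\E_n[b^K(Y_1-h(X))].
\]
Given the regressors, the last term in the lower bound has mean $\operatorname{tr}\widehat Q$ and variance at most $2\operatorname{tr}\widehat Q^2$. It therefore exceeds $K/4$ with probability tending to one. For fixed data in $\mathcal E_n$, the vector $\xi(h)$ is Gaussian under $\mu_n$. The first $K$ Fourier coefficients of $h$ contribute to its covariance at least $(n/\lambda_n)(\min_{i\le K}\tau_i)\widehat Q^2\succeq cx_nI_K$, and the other coefficients are independent of them. Whatever the mean of $\xi(h)$, it follows that $\int e^{-c_1|\xi(h)|^2}d\mu_n\le(1+cx_n)^{-K/2}$. With probability tending to one, the mass of the second set is thus at most
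\[
e^{-c_1K/4}(1+cx_n)^{-K/2}\le e^{-c\Gamma_n'} ,
\]
which suffices by (\ref{slow}).

The third set consists of the remaining $h$ with $\|h-h_0\|_2\le1/2$. For such $h$, we have $|h|\le R$ at some point and $|h|>R+3$ at another, so $|h|=R+3/2$ somewhere. The $\beta$-H\"older norm of $h$ is at most $CM_n$. Hence $\int p(h)\ge cM_n^{-d/\beta}$. Lemma \ref{l:ql}(iii), with $l=3$, $j=1$ and residual bound one, and (\ref{slow}) give the required estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:reg}]
Define a norm on $L^2(\X)$ by $\|\phi\|_*^2=\operatorname{Var}\langle G,\phi\rangle=\sum_i\tau_i\langle\phi,e_i\rangle^2$.

\emph{(i) A separation property.} Given finitely many $g_j\in\HH$, there are trigonometric polynomials $\phi$, orthogonal to all of them, with $\langle\phi,h_0\rangle=1$ and $\|\phi\|_*$ arbitrarily small.

Otherwise, $\phi\mapsto\langle\phi,h_0\rangle$ would be $\|\cdot\|_*$-bounded on the space of trigonometric polynomials orthogonal to the $g_j$. By the Hahn--Banach and Riesz theorems, it would agree on that space with $\phi\mapsto\langle\phi,g\rangle$ for some $g\in\HH$. Then $h_0-g$ would be a linear combination of the $g_j$, contrary to $h_0\notin\HH$.

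We may also require $\phi$ to lie outside any given finite dimensional space, since $\langle\cdot,h_0\rangle$ is $\|\cdot\|_*$-bounded on such a space.

\emph{(ii) The model.} Fix a dense sequence $(\tilde z_k)$ in the mean zero subspace of $L^2(\X)$. We choose $z_k,g_k,\phi_k$ recursively, in this order, keeping the family $\{1,\Phi,z_1,\phi_1,z_2,\phi_2,\dots\}$ linearly independent. Let $z_k$ be smooth, with mean zero and $\|z_k-\tilde z_k\|_2\le1/k$. By linear independence and the density of $\HH$ in $L^2(\X)$, there is $g_k\in\HH$ with
\[
\langle g_k-h_0,1\rangle=0,\quad\langle g_k-h_0,\Phi\rangle=1,\quad\langle g_k-h_0,z_j\rangle=0\ \ (j\le k),\quad\langle g_k,\phi_j\rangle=0\ \ (j<k).
\]
Put $M_k=k(1+\|g_k\|_\HH)$. By step (i), choose $\phi_k$ orthogonal to $1,g_1,\dots,g_k$, with $\langle\phi_k,h_0\rangle=1$ and $\|\phi_k\|_*\le1/(kM_k)$. These choices ensure that
\begin{equation}\label{orth}
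\langle g_k-h_0,\Phi+\phi_j\rangle=0\qquad\text{for all }j,k\ge1 .
\end{equation}

Let $(X,W)$ have density
\[
1+\sum_{k\ge1}a_k(\Phi+\phi_k)(x)\,e_{2k}(w)+\sum_{k\ge1}\epsilon_kz_k(x)\,e_{2k+1}(w),
\]
where the weights are chosen as follows. First take $a_k>0$ so that the $k$th term of the first sum has $C^k$ norm at most $2^{-k-2}$. Next, using (\ref{tuning}), take $n_1<n_2<\cdots$ such that
\begin{equation}\label{nk2}
K_n\ge2k\quad\text{and}\quad na_k^2\ge k^2M_k^4\lambda_n\qquad\text{for all }n\ge n_k .
\end{equation}
Last, take $\epsilon_k>0$ so that the $k$th term of the second sum has $C^k$ norm at most $2^{-k-2}$, and so that $\epsilon_k|\langle g_j-h_0,z_k\rangle|\le2^{-k}n_k^{-1/2}$ for all $j<k$. The density is smooth, takes values in $[1/2,3/2]$, and has uniform marginals.

Let $Y=h_0(X)+U$, with $U$ uniform on $[-1,1]$ and independent of $(X,W)$. Then $m(h)=-T(h-h_0)$, where
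\[
Tv=\E[v(X)\mid W=\cdot\,]=\langle v,1\rangle+\sum_ka_k\langle v,\Phi+\phi_k\rangle e_{2k}+\sum_k\epsilon_k\langle v,z_k\rangle e_{2k+1}.
\]
The $z_k$ are dense in the mean zero subspace, so $T$ is injective. Assumptions \ref{a:res}--\ref{a:rem} hold with $C_0=0$.

\emph{(iii) The normalizing constant.} Define $k=k(n)\to\infty$ by $n_k\le n<n_{k+1}$. By (\ref{orth}) and the choice of the $\epsilon_j$, we have $n\|T(g_k-h_0)\|_{\LP}^2\le\sum_{j>k}4^{-j}\le1$. Let
\[
B_n=g_k+\{z:\ n\|\Pi_KTz\|_{\LP}^2\le K,\ \|z\|_\infty\le1\}.
\]
Lemmas \ref{l:gauss} and \ref{l:lin} give $-\log\mu_n(B_n)\lesssim\lambda_nM_k^2/k^2$. On $B_n$ we have $n\|\Pi_Km(h)\|_{\LP}^2\le2+2K$ and $|\rho_h|\le CM_k/k$. Since $K\lesssim\lambda_n$, Lemma \ref{l:ql}(ii) gives $-\log\Lambda_n=o_\PP(\lambda_nM_k^2)$.

\emph{(iv) Conclusion.} For every $h$,
\[
\langle h-h_0,\Phi+\phi_k\rangle=\langle\Phi,h-h_0\rangle-1+\langle h,\phi_k\rangle .
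\]
If $|\langle\Phi,h-h_0\rangle-1|>2/k$, then one of the following holds:
\begin{itemize}
\item $|\langle h,\phi_k\rangle|>1/k$, which has prior probability at most $2e^{-\lambda_nM_k^2/2}$;
\item $\|h\|_\infty>M_k$, which has prior probability at most $Ce^{-c\lambda_nM_k^2}$;
\item $|\rho_h|\le CM_k$ and $|\E[\rho_he_{2k}(W)]|\ge a_k/k$.
\end{itemize}
By Lemma \ref{l:ql}(iii) and (\ref{nk2}), the last set has $\Lambda_n$-mass $O_\PP(e^{-c\lambda_nM_k^2})$. Comparison with step (iii) gives $\mu_n(|\langle\Phi,h-h_0\rangle-1|>2/k\mid\Zn)=o_\PP(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
Theorem \ref{t:suff} shows that (c) implies (a), and (a) clearly implies (b). Assume (b). Theorem \ref{t:fs} forces $\lambda_n\gtrsim\Gamma_n$. Theorem \ref{t:reg} then forces $h_0\in\HH$, because $|\langle\Phi,h-h_0\rangle|\le\|\Phi\|_2\|h-h_0\|_2$.

Suppose that $\lambda_n=o(n^{\theta_r})$ along a subsequence. Choose $\ell_n\to\infty$ with $\ell_n\lambda_n=o(n^{\theta_r})$ along it, and take $\sigma_i=e^{-i}$, so that $J_n\le\log n$. Along the subsequence, $K_n\lesssim\lambda_n$ and eventually $N_n\ge n^{\theta_r}$. Thus (\ref{below}) holds, and Theorem \ref{t:qiv} contradicts (b).
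\end{proof}

\begin{proof}[Proof of Corollary \ref{c:tied}]
If $\lambda_n=K_n\log n$, then $\lambda_n\gtrsim\Gamma_n$, and sufficiency in (i) is Theorem \ref{t:suff}. If $\lambda_n=o(n^{\theta_r})$ along a subsequence, the last paragraph of the preceding proof supplies an inconsistent NPQIV model. If $\lambda_n=K_n$, then $\lambda_n\gtrsim\Gamma_n$ holds exactly when $K_n\gtrsim n^{\theta_1}$. Since $\theta_1\ge\theta_r$, part (ii) follows from Theorem \ref{t:iff}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rate}]
We have $d/(2\alpha+2\zeta+d)\ge\theta_2=d/(4\alpha+3d)$ exactly when $\zeta\le\alpha+d$. Part (i) follows from Theorem \ref{t:suff}. In the cases of part (ii), the sequence $(\sigma_i)$ is summable and $K_n\log^2n=o(n^{\theta_2})$. Apply Theorem \ref{t:qiv} with $r=2$ and $\ell_n=\log n$.
\end{proof}

\section*{References}
\begingroup
\small

Abraham, K. and N. Deo (2023): ``Deep Gaussian process priors for Bayesian inference in nonlinear inverse problems,'' arXiv:2312.14294.

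Castillo, I. (2008): ``Lower bounds for posterior rates with Gaussian process priors,'' \emph{Electronic Journal of Statistics}, 2, 1281--1299.

Chen, X. and D. Pouzo (2012): ``Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals,'' \emph{Econometrica}, 80, 277--321.

Chernozhukov, V. and H. Hong (2003): ``An MCMC approach to classical estimation,'' \emph{Journal of Econometrics}, 115, 293--346.

Diaconis, P. and D. Freedman (1986): ``On the consistency of Bayes estimates,'' \emph{Annals of Statistics}, 14, 1--26.

Ghosal, S. and A. van der Vaart (2017): \emph{Fundamentals of Nonparametric Bayesian Inference}, Cambridge University Press.

Gin\'e, E. and R. Nickl (2021): \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}, Cambridge University Press.

Giordano, M. and R. Nickl (2020): ``Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem,'' \emph{Inverse Problems}, 36, 085001.

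Giordano, M. and B. Szab\'o (2026): ``On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems,'' arXiv:2612.42746.

Hall, P. and J. L. Horowitz (2005): ``Nonparametric methods for inference in the presence of instrumental variables,'' \emph{Annals of Statistics}, 33, 2904--2929.

Hofmann, B. and P. Math\'e (2018): ``Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales,'' \emph{Inverse Problems}, 34, 015007.

Horowitz, J. L. and S. Lee (2007): ``Nonparametric instrumental variables estimation of a quantile regression model,'' \emph{Econometrica}, 75, 1191--1208.

Kankanala, S. (2023): ``On Gaussian process priors in nonparametric conditional moment restriction models,'' arXiv:2311.00662.

Kankanala, S. (2025): ``Generalized Bayes in conditional moment restriction models,'' arXiv:2510.01036.

Kato, K. (2013): ``Quasi-Bayesian analysis of nonparametric instrumental variables models,'' \emph{Annals of Statistics}, 41, 2359--2390.

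Knapik, B. T., A. W. van der Vaart and J. H. van Zanten (2011): ``Bayesian inverse problems with Gaussian priors,'' \emph{Annals of Statistics}, 39, 2626--2657.

Lata\l a, R. and D. Matlak (2017): ``Royen's proof of the Gaussian correlation inequality,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169, Springer, 265--275.

Liao, Y. and W. Jiang (2011): ``Posterior consistency of nonparametric conditional moment restricted models,'' \emph{Annals of Statistics}, 39, 3003--3031.

Monard, F., R. Nickl and G. P. Paternain (2021): ``Consistent inversion of noisy non-Abelian X-ray transforms,'' \emph{Communications on Pure and Applied Mathematics}, 74, 1045--1099.

Natterer, F. (1984): ``Error bounds for Tikhonov regularization in Hilbert scales,'' \emph{Applicable Analysis}, 18, 29--37.

Newey, W. K. and J. L. Powell (2003): ``Instrumental variable estimation of nonparametric models,'' \emph{Econometrica}, 71, 1565--1578.

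Royen, T. (2014): ``A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions,'' \emph{Far East Journal of Theoretical Statistics}, 48, 139--145.

Schwartz, L. (1965): ``On Bayes procedures,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4, 10--26.

Tropp, J. A. (2012): ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, 12, 389--434.

Vollmer, S. J. (2013): ``Posterior consistency for Bayesian inverse problems through stability and regression results,'' \emph{Inverse Problems}, 29, 125011.

Young, L. C. (1969): \emph{Lectures on the Calculus of Variations and Optimal Control Theory}, Saunders.

\endgroup
\end{document}
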